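# Exact Lipschitz constants of random feature maps in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz constant of a feature map bounds the sensitivity of every linear predictor built on it. For an integral kernel this constant has a closed form, which has been proposed as a substitute for the constant of a finite random feature map. In this paper, we determine the finite constant itself when the number $N$ of features and the input dimension $d$ grow proportionally. For Gaussian weights, and for smooth activations as well as the ReLU, it converges to a limit given by a variational formula involving only $2\times2$ matrices and two-dimensional Gaussian integrals. The main step is a Parisi formula for the maximum of an empirical average over the low-dimensional projections of a Gaussian sample, with no convexity assumption. We deduce that a nonzero kernel constant is recovered only when $N/d\to\infty$, and that the spectral bound of a bias-free ReLU layer is asymptotically exact if and only if $\lim N/d\le2$. Finally, we obtain the exact limit for two-layer networks with random output weights.

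## 1. Introduction

A Lipschitz bound converts the margin of a predictor into a radius within which no perturbation can change its decision. For a predictor $h(x)=a^\top\theta(x)$, the inequality $\mathrm{Lip}(h)\le\mathrm{Lip}(\theta)\|a\|$ holds however $a$ is trained. We study it for the random feature map
$$
\theta_N(x)=N^{-1/2}\big(\sigma(w_i^\top x+b_i)\big)_{i\le N},\qquad x\in\mathcal X\subset\mathbb R^d ,
$$
which approximates the integral kernel $k(x,x')=\mathbb E\,\sigma(w^\top x+b)\sigma(w^\top x'+b)$.

Reverdi, Zhang, Gamboa and Gratton [15] computed the Lipschitz constant of the feature map $\varphi_k$ of this kernel, and asked whether $\mathrm{Lip}(\theta_N)$ converges to it as $N\to\infty$. Their motivation is high dimension, where Lipschitz constants of finite networks are hard to compute [18]. There, however, $N$ is usually comparable to $d$, and one needs the value of $\mathrm{Lip}(\theta_N)$ as a function of $N/d$. Existing results give orders of magnitude. For the ReLU, the error is small when $N/d$ is large [4], and the constants of networks with random output weights are known up to absolute factors [5, 6]. Our main contribution is the exact limit for every ratio $N/d\to\alpha\in(0,\infty)$.

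The underlying optimization problem is a spherical perceptron with two weight vectors. Concave perceptron models are well understood [16]. For non-concave ones, the replica method predicts a Parisi formula [7]. Montanari and Zhou [9] conjectured such a formula for several weight vectors, and studied the values that efficient algorithms can reach. Section 2 establishes a formula of this type for any fixed number of vectors. We make no priority claim for a single vector; the Lipschitz problem requires two.

Section 3 derives the limit of $\mathrm{Lip}(\theta_N)$ and compares it with the kernel constant and the spectral bound. Section 4 treats two-layer networks, and Section 5 concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. The matrix with rows $w_i^\top$ is $W$, and $W_J$ is its restriction to the rows in $J$. For a fixed integer $r$, the set of orthonormal frames is $V_d=\{s\in\mathbb R^{d\times r}:s^\top s=I\}$, with uniform probability measure $\nu_d$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $d\to\infty$.

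## 2. Extremal projections of a Gaussian sample

### 2.1. Preliminaries on Lipschitz constants and frames

If $\mathcal X$ is open and convex and $\sigma$ is continuously differentiable, then
$$
\mathrm{Lip}(\theta_N)^2=\sup_{x\in\mathcal X,\ |z|=1}\ \frac1N\sum_{i=1}^N\sigma'(w_i^\top x+b_i)^2\,(w_i^\top z)^2. \tag{2.1}
$$
Once $|x|$ and the angle between $x$ and $z$ are fixed, the pair $(x,z)$ is described by a frame $s\in V_d$ with $r=2$. We are thus led to maximize $N^{-1}\sum_i\psi(s^\top w_i,b_i)$ over frames. Each fixed frame obeys the law of large numbers, but the maximum does not when $N$ is proportional to $d$.

### 2.2. A variational formula for the maximum

In this section the $w_i\sim\mathcal N(0,I_d)$ are independent. The labels $b_i$ are i.i.d. in a measurable space and independent of $W$.

**Definition 2.1 (Parisi functional).** A *scheme* consists of an integer $p\ge0$, numbers $0<\mu_1<\dots<\mu_p$, and symmetric $r\times r$ matrices
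$$
0\preceq Q_0\preceq\dots\preceq Q_p=I,\qquad \Delta\succ0 .
$$
Let $z_l\sim\mathcal N(0,Q_l-Q_{l-1})$ with $Q_{-1}=0$, and let $D_l=\Delta+\sum_{j>l}\mu_j(Q_j-Q_{j-1})$. Define
$$
X_p(y,b)=\sup_{h\in\mathbb R^r}\Big\{\psi(y+h,b)-\tfrac12h^\top\Delta^{-1}h\Big\},\qquad
X_{l-1}(y,b)=\frac1{\mu_l}\log\mathbb E_{z_l}e^{\mu_lX_l(y+z_l,b)} .
$$
Taking the infimum over all schemes, set
$$
\mathcal P_\alpha(\psi)=\inf\Big\{\mathbb E X_0(z_0,b)+\frac1{2\alpha}\Big[\operatorname{Tr}(D_0^{-1}Q_0)+\sum_{l=1}^p\frac1{\mu_l}\log\frac{\det D_{l-1}}{\det D_l}\Big]\Big\}.
$$

**Theorem 2.2.** *Let $\psi(\xi,b)$ be bounded, measurable, and uniformly continuous in $\xi\in\mathbb R^r$, uniformly in $b$. If $d\to\infty$ and $N/d\to\alpha\in(0,\infty)$, then*
$$
\max_{s\in V_d}\frac1N\sum_{i=1}^N\psi(s^\top w_i,b_i)\longrightarrow\mathcal P_\alpha(\psi)\qquad\text{in probability.}
$$

The proof is given in Appendix B.1. Both inequalities rely on Panchenko's ultrametricity and synchronization theorems [12, 13, 14]. The upper bound adapts Mourrat's contact point argument [10, 11], with the number of neurons as the time variable. The lower bound uses the Aizenman–Sims–Starr scheme [1]. Combining a bound of Mourrat's type with a cavity computation follows the strategy of Chen, Issa and Mourrat [2] for multi-species Ising models. The bracket in Definition 2.1 is a zero-temperature, matrix form of the Crisanti–Sommers entropy [3, 8].

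Two facts make the bounds meet here. First, removing an input dimension amounts to adding a neuron that enforces $s^\top w=0$, so the energy and the entropy come from the same cavity computation. Second, an explicit matrix inequality bounds the model without neurons by this same entropy, even when the $Q_l$ do not commute.

## 3. Application to random feature maps

We now take $w_i\sim\mathcal N(0,\gamma^2I_d)$ and $b_i\sim p_b$, all independent.

**Assumption 3.1.** We have $\mathbb Eb^2<\infty$, and one of the following holds.

- (a) $\sigma'$ is bounded and uniformly continuous, and $\mathcal X$ is the centered open ball of radius $R$.
- (b) $\sigma$ is the ReLU, $p_b$ has a bounded density, and $\mathcal X$ is the centered open ball of radius $R$.
- (c) $\sigma$ is the ReLU, $b=0$, and $\mathcal X=\mathbb R^d$.

Case (a) includes the cosine, tanh, softplus and GELU activations. Put $\mathcal R=[0,R]$ in cases (a) and (b), and $\mathcal R=\{1\}$, $R=1$ in case (c). For the ReLU we set $\sigma'(0)=1$. Let $[t]_T$ denote $t$ clipped to $[-T,T]$, and define on $\mathbb R^2\times\mathbb R$
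$$
\psi_{\rho,\omega,T}(\xi,b)=\sigma'(\gamma\rho\,\xi_1+b)^2\,[\xi_1\cos\omega+\xi_2\sin\omega]_T^2 .
$$

**Theorem 3.2 (Lipschitz constant at proportional width).** *Under Assumption 3.1, if $d\to\infty$ and $N/d\to\alpha\in(0,\infty)$, then $\mathrm{Lip}(\theta_N)\to\Lambda(\alpha)$ in probability and in $L^2$, where*
$$
\Lambda(\alpha)^2=\gamma^2\sup_{\rho\in\mathcal R,\ \omega\in[0,2\pi],\ T<\infty}\mathcal P_\alpha(\psi_{\rho,\omega,T}).
$$

The proof is in Appendix B.2. Two obstacles separate it from Theorem 2.2. A direction $z$ aligned with one weight vector draws a contribution of order one from a single term of (2.1), so large terms cannot simply be discarded. We show that their contribution can be reproduced by many terms of bounded size. For the ReLU, an input can also place about $d$ neurons at the kink. We show that almost all of them can be moved to a prescribed side.

Every scheme gives an upper bound on $\mathcal P_\alpha$. The simplest ones already allow a comparison with the kernel.

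**Corollary 3.3.** *Under Assumption 3.1,*
$$
\mathrm{Lip}(\varphi_k)\sqrt{1+\alpha^{-1}}\ \le\ \Lambda(\alpha)\ \le\ \gamma\,\mathrm{Lip}(\sigma)\,(1+\alpha^{-1/2}).
$$
*As $\alpha\to\infty$, the difference $\Lambda(\alpha)^2-\mathrm{Lip}(\varphi_k)^2$ tends to zero, and it is $O(\alpha^{-1/2})$ if $\sigma'$ is Lipschitz.*

*Suppose that $\mathrm{Lip}(\varphi_k)>0$, $d\to\infty$ and $\liminf N/d>0$. Then $\mathrm{Lip}(\theta_N)\to\mathrm{Lip}(\varphi_k)$ in probability if and only if $N/d\to\infty$.*

The corollary and the next two examples are proved in Appendix B.3.

**Example 1 (Random Fourier features).** Let $\sigma=\sqrt2\cos$ and let $b$ be uniform on $[0,2\pi]$. Then $k$ is the Gaussian kernel and $\mathrm{Lip}(\varphi_k)=\gamma$. For $\alpha\ge1$,
$$
\gamma(1+\alpha^{-1/2})\le\Lambda(\alpha)\le\gamma(1+C\alpha^{-1/2}),
$$
where $C$ depends only on $\gamma R$. The relative error of the kernel constant is therefore of exact order $\sqrt{d/N}$.

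**Example 2 (ReLU layer).** In case (c), the kernel constant is $\gamma/\sqrt2$ and the spectral bound $\|W\|/\sqrt N$ tends to $\gamma(1+\alpha^{-1/2})$. There is a transition at $\alpha=2$:
$$
\Lambda(\alpha)=\gamma(1+\alpha^{-1/2})\quad\text{for }\alpha\le2,\qquad
\Lambda(\alpha)<\gamma(1+\alpha^{-1/2})\quad\text{for }\alpha>2 .
$$
For a square layer, the true constant is thus $2\sqrt2$ times the kernel constant. Beyond the transition it lies strictly between the kernel constant and the spectral bound, and Theorem 3.2 identifies it.

## 4. Application to two-layer random neural networks

Let $h_N(x)=a^\top\theta_N(x)$, where the $a_i$ are i.i.d., independent of the hidden layer, and $\mathbb Ea_1^2<\infty$. For the ReLU with Gaussian output weights, $\mathrm{Lip}(h_N)$ is of order $\sqrt d$ [6]. The next result identifies the constant at proportional width. The label is now the pair $(a,b)$, and we put
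$$
\tilde\psi_{\rho,\omega,T}(\xi,a,b)=[a]_T\ \sigma'(\gamma\rho\,\xi_1+b)\ [\xi_1\cos\omega+\xi_2\sin\omega]_T .
$$

**Theorem 4.1.** *Under the assumptions of Theorem 3.2,*
$$
\frac{\mathrm{Lip}(h_N)}{\sqrt N}\longrightarrow\gamma\lim_{T\to\infty}\ \sup_{\rho\in\mathcal R,\ \omega\in[0,2\pi]}\mathcal P_\alpha(\tilde\psi_{\rho,\omega,T})\qquad\text{in probability.}
$$

The proof is in Appendix B.4. Since $|a|^2/N\to\mathbb Ea_1^2$, Theorems 3.2 and 4.1 together give the exact asymptotic loss in the bound $\mathrm{Lip}(h_N)\le\mathrm{Lip}(\theta_N)|a|$ for random output weights.

## 5. Conclusion

We determined the Lipschitz constants of Gaussian random feature maps and of two-layer random networks when the width is proportional to the dimension. In this regime the kernel constant underestimates the finite constant, so it is not a valid robustness bound. Its replacement is $\Lambda(\alpha)$, whose definition also involves only two-dimensional Gaussian variables.

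Two questions remain open. We do not know when finitely many levels suffice in Definition 2.1, which matters for the numerical evaluation of $\Lambda(\alpha)$. The proof also uses the independence of the neurons, so it does not cover compositions of several layers.

## Appendix A. Background

### A.1. Step paths and cascades

A *step path* $Q$ takes the value $Q_l$ on $[m_l,m_{l+1})$ for $0\le l\le p$, where
$$
0=m_0<\dots<m_{p+1}=1,\qquad 0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_p\preceq Q_{p+1}=I.
$$
With independent $z_l\sim\mathcal N(0,Q_l-Q_{l-1})$, put
$$
X_{p+1}=\psi,\qquad X_{l-1}(y,b)=\frac1{m_l}\log\mathbb E_{z_l}e^{m_lX_l(y+z_l,b)},\qquad \Phi_Q(\psi)=\mathbb EX_0(z_0,b). \tag{A.1}
$$
Refining the partition does not change $\Phi_Q$. For $\eta\ge0$, let $D_l=\eta I+\sum_{j=l+1}^{p+1}m_j(Q_j-Q_{j-1})$. When $D_p\succ0$, define
$$
\mathcal E_\eta(Q)=\frac12\Big[\log\det D_p+\sum_{l=1}^p\frac1{m_l}\log\frac{\det D_{l-1}}{\det D_l}+\operatorname{Tr}(D_0^{-1}Q_0)\Big].
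$$
For $z\sim\mathcal N(0,\Sigma)$, $D\succ0$ and $D\pm m\Sigma\succ0$, we have
$$
\frac1m\log\mathbb E\,e^{\mp\frac m2(y+z)^\top D^{-1}(y+z)}=\mp\frac12y^\top(D\pm m\Sigma)^{-1}y-\frac1{2m}\log\frac{\det(D\pm m\Sigma)}{\det D}. \tag{A.2}
$$
Iterating this identity gives, for $\eta>0$,
$$
\Phi_Q(\chi_\eta)=-\mathcal E_\eta(Q),\qquad\text{where }\ \chi_\eta(\xi)=-\frac{|\xi|^2}{2\eta}-\frac r2\log\eta. \tag{A.3}
$$

Let $(v_\tau)_{\tau\in\mathbb N^p}$ be the Ruelle probability cascade with parameters $m_1,\dots,m_p$. Write $\tau\wedge\tau'$ for the depth of the last common ancestor of two leaves.

**Fact A.1** ([12, Chapter 2 and Theorem 4.4]; see also [10]). *Attach independent variables to the vertices of the tree, with laws depending only on the depth. Let $X_\tau$ be a fixed function of the variables on the path to $\tau$. Condition on the root variable and assume $\mathbb Ee^{X_\tau}<\infty$.*

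1. *The variable $\log\sum_\tau v_\tau e^{X_\tau}$ has mean $X_0$, obtained by applying $m_l^{-1}\log\mathbb E\,e^{m_l(\cdot)}$ at depths $l=p,\dots,1$. Its variance is bounded in terms of $m_1,\dots,m_p$ alone.*
2. *Two leaves drawn independently with weights proportional to $v_\tau e^{X_\tau}$ satisfy $\mathbb P(\tau\wedge\tau'\ge l)=1-m_l$.*

The variance bound holds because the centered variable is a difference of two terms, each distributed as the logarithm of the total mass of the unnormalized cascade.

### A.2. Ghirlanda–Guerra identities

For a random probability measure on $V_d$, let $\langle\cdot\rangle$ denote the average over independent samples $s^1,s^2,\dots$. Their *overlaps* are the matrices $O_{\ell\ell'}=(s^\ell)^\top s^{\ell'}$.

Let $(K_j)_{j\ge1}$ enumerate the functions $O\mapsto\prod_{i\le n}(\lambda_i^\top O^{\circ e}\lambda_i)^{n_i}$, where the $\lambda_i$ are rational vectors and $O^{\circ e}$ is an entrywise power. Rescale each $K_j$ to be bounded by $1$ and $1$-Lipschitz on $\{\|O\|\le1\}$. Let $g_j$ be independent centered Gaussian fields on $V_d$ with covariances $K_j(s^\top s')$, and set
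$$
g^\zeta(s)=d^{3/8}\sum_j2^{-j}\zeta_jg_j(s),\qquad\zeta\in[0,3]^{\mathbb N}.
$$
Adding $g^\zeta$ to an exponent changes the expected log-partition function by $O(d^{3/4})$.

A sequence of random measures *satisfies the identities* if, for all $j$ and $n$ and every continuous function $F$ of the overlaps of $s^1,\dots,s^n$,
$$
n\,\mathbb E\langle FK_j(O_{1,n+1})\rangle-\mathbb E\langle F\rangle\,\mathbb E\langle K_j(O_{12})\rangle-\sum_{\ell=2}^n\mathbb E\langle FK_j(O_{1\ell})\rangle\longrightarrow0 .
$$

**Fact A.2** (Ultrametricity and synchronization, [12, Chapter 2], [13, 14]). *If the identities hold, then along a subsequence the overlap array converges in law, and $O_{12}$ converges to $q(U)$. Here $U$ is uniform on $[0,1]$ and $q$ is a nondecreasing path of symmetric matrices with $0\preceq q\preceq I$. For any step paths $Q\to q$ in $L^1$, the off-diagonal arrays $(Q_{\tau^\ell\wedge\tau^{\ell'}})$ sampled from the associated cascades converge to the same limit.*

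**Fact A.3** ([12, Section 3.2], [13]). *Consider Gibbs measures whose exponent contains the independent term $g^\zeta$, and whose log-partition functions have variance $O(d)$ uniformly in $\zeta$. Let $A_d(\zeta)$ be uniformly bounded, and let $\mathbb E_\zeta$ be the uniform average on $[1,2]^{\mathbb N}$. There are parameters $\zeta^d$ along which the identities hold and $A_d(\zeta^d)\le\mathbb E_\zeta A_d+o(1)$.*

We also use standard Gaussian matrix estimates, net arguments and the bounded differences inequality [17].

## Appendix B. Proofs

### B.1. Proof of Theorem 2.2

Both sides are $1$-Lipschitz in $\psi$ for the uniform norm. By convolution in $\xi$, we may assume that $\psi$ is smooth with bounded derivatives. Let $H_t(s)$ be the sum of $\psi(s^\top w_i,b_i)$ over a Poisson number of neurons with mean $t$, and put
$$
F_d(\psi)=\frac1d\,\mathbb E\log\int e^{H_{\alpha d}}\,d\nu_d .
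$$
We bound $F_d$ from both sides and then let the temperature tend to zero.

**Lemma B.1.** *Consider a subsequence as in Fact A.2, and step paths $Q^n\to q$ in $L^1$. Let $\phi_1,\dots,\phi_j$ be continuous with $-C(1+|\xi|^2)\le\phi_i\le C$. For fresh independent Gaussian vectors $w_i$,*
$$
\lim_d\mathbb E\log\Big\langle\exp\sum_{i\le j}\phi_i(s^\top w_i)\Big\rangle=\lim_n\sum_{i\le j}\Phi_{Q^n}(\phi_i).
$$

*Proof.* The Gibbs average is bounded, and each of its moments is the expectation of a continuous function of finitely many overlaps. It therefore converges in law. By Jensen's inequality its logarithm is bounded in $L^2$, so the expected logarithm converges.

The same argument applies to the cascades of the $Q^n$, with the increment $z_{p+1}$ integrated inside the average so that self-overlaps equal $I$. By Fact A.2 the two limits coincide. For a cascade, Fact A.1 gives the recursion (A.1), which is additive over independent terms. ∎

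For bounded functions with labels, we apply the lemma conditionally on the labels.

**Lemma B.2.** *If two step paths satisfy $\int_m^1Q\preceq\int_m^1Q'$ for all $m$, then $\Phi_{Q'}(\psi)\le\Phi_Q(\psi)$.*

*Proof.* Use a common partition, and consider a path on the segment from $Q$ to $Q'$. Evaluate $X_l$ at $z_0+\dots+z_l$, and let $\tilde{\mathbb E}$ be the expectation with density $\prod_{l=1}^{p+1}e^{m_l(X_l-X_{l-1})}$. Differentiating (A.1) shows that $\nabla X_l$ is a martingale under $\tilde{\mathbb E}$. Hence $P_l=\tilde{\mathbb E}\,\nabla X_l\nabla X_l^\top$ is nondecreasing in $l$. A second differentiation gives
$$
\tilde{\mathbb E}\nabla^2X_l=\tilde{\mathbb E}\nabla^2X_{l+1}+m_{l+1}(P_{l+1}-P_l).
$$
The derivative of $\Phi$ in the covariance of $z_l$ is $\frac12(\tilde{\mathbb E}\nabla^2X_l+m_lP_l)$. Its derivative in $Q_l$ is therefore $-\frac12(m_{l+1}-m_l)P_l$. Summing by parts with $P_{-1}=0$, the derivative along the segment equals
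$$
-\frac12\sum_{l=0}^p\operatorname{Tr}\Big[(P_l-P_{l-1})\int_{m_l}^1(Q'-Q)\Big]\le0. \qquad∎
$$

Fix a step path $Q$ with $Q_p\prec I$, and write $\hat Q_l=\int_{m_l}^1Q$. Let $y=(y_0,\dots,y_p)$ be positive semidefinite matrices, with $|y|=\sum_l\operatorname{Tr}y_l$. Attach to each vertex of depth $l$ an independent $d\times r$ matrix with i.i.d. rows $\mathcal N(0,y_l)$. Let $Z_\tau$ be the sum of these matrices along the path to $\tau$, and define
$$
f(t,y,\zeta)=\mathbb E\log\sum_\tau v_\tau\int\exp\big(H_t(s)+\sqrt d\operatorname{Tr}(Z_\tau^\top s)+g^\zeta(s)\big)\,d\nu_d(s)-\frac d2|y| .
$$
The Poisson derivative formula and Gaussian integration by parts give
$$
\partial_tf=\mathbb E\log\big\langle e^{\psi(s^\top w,b)}\big\rangle,\qquad
\partial_{y_l}f\,[B]=-\frac d2\,\mathbb E\big\langle\operatorname{Tr}(BO_{12})\mathbf 1_{\tau^1\wedge\tau^2\ge l}\big\rangle, \tag{B.1}
$$
where the second derivative is one-sided in a direction $B\succeq0$.

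**Lemma B.3.** *Uniformly in $y$,*
$$
\frac1d f(0,y,0)+\frac12\sum_{l=0}^p\operatorname{Tr}(y_l\hat Q_l)\le\mathcal E_0(Q)+o(1)(1+|y|).
$$

*Proof.* Take the matrices $D_l$ with $\eta=0$. Put $B_0=D_0^{-1}$ and $B_l=B_{l-1}+m_ly_l$.

A standard Gaussian $d\times r$ matrix has the polar form $G=\sqrt d\,sA$, with $s\sim\nu_d$ independent of $A$. The event $\Omega=\{\|A^2-I\|\le d^{-1/3}\}$ has probability tending to one. By symmetry, $\mathbb E[A\mid\Omega]=c_dI$ with $c_d\to1$. Jensen's inequality on $\Omega$ gives, for every $Z$,
$$
\int e^{c_d\sqrt d\operatorname{Tr}(Z^\top s)}d\nu_d\le e^{o(d)(1+|y|)}\,\mathbb E_G\exp\Big(\operatorname{Tr}(Z^\top G)-\tfrac12\operatorname{Tr}\big[(B_p-I)(G^\top G-dI)\big]\Big).
$$
By (B.1), replacing $c_d$ by $1$ changes $f$ by $o(d)|y|$. The Gaussian integral factorizes over rows. By Fact A.1 and (A.2), twice the left side of the lemma is at most, up to the stated error,
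$$
\operatorname{Tr}B_p-r-\log\det B_p+\sum_{l=1}^p\frac1{m_l}\log\frac{\det B_l}{\det B_{l-1}}+\operatorname{Tr}(B_0^{-1}y_0)-\sum_{l=0}^p\operatorname{Tr}\big[y_l(I-\hat Q_l)\big].
$$
We have $I-\hat Q_l=D_l+m_lQ_l$, so the terms in $y_0$ cancel. Put $n_l=m_l^{-1}-m_{l+1}^{-1}>0$ and $E_l=D_l/m_l+Q_l$ for $l\ge1$. Then
$$
E_l-E_{l+1}=n_lD_l,\qquad E_{p+1}=I,\qquad E_1=D_0/m_1+Q_0.
$$
Substituting $y_l=(B_l-B_{l-1})/m_l$ and summing by parts, the bound becomes
$$
-r+\sum_{l=1}^pn_l\big[\log\det B_l-\operatorname{Tr}(B_lD_l)\big]+\frac{r+\log\det D_0}{m_1}+\operatorname{Tr}(D_0^{-1}Q_0).
$$
Now $\log\det B-\operatorname{Tr}(BD)\le-\log\det D-r$ for all $B,D\succ0$, and $\sum_ln_l=m_1^{-1}-1$. The expression is thus at most
$$
\frac{\log\det D_0}{m_1}-\sum_{l=1}^pn_l\log\det D_l+\operatorname{Tr}(D_0^{-1}Q_0)=2\mathcal E_0(Q).\qquad∎
$$

**Proposition B.4.** *For every step path with $Q_p\prec I$, we have $\limsup_dF_d(\psi)\le\alpha\Phi_Q(\psi)+\mathcal E_0(Q)$.*

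*Proof.* Fix $\varepsilon>0$. Over $t\in[0,\alpha d]$, $y_l\succeq0$ and $\zeta\in[1,3]^{\mathbb N}$, maximize
$$
\Psi=f(t,y,\zeta)+\frac d2\sum_l\operatorname{Tr}(y_l\hat Q_l)-t\big(\Phi_Q(\psi)+\varepsilon\big)-10\,d^{3/4}\sum_j4^{-j}(\zeta_j-2)^2 .
$$
Lemma B.3, applied to the path $Q+\delta I$ with $\delta$ small, gives $\Psi\le Cd-cd|y|$ for large $d$, with $c>0$. Moreover $\Psi\ge0$ at $t=0$, $y=0$, $\zeta\equiv2$. So a maximizer exists, and its $|y|$ is bounded independently of $d$.

*The identities hold at the maximizers.* For bounded $y$, the log-partition function has variance $O(d)$. Indeed, include the neurons and $g^\zeta$ in the root variable of Fact A.1. The conditional variance is then $O(1)$. The conditional mean has bounded differences in the neurons and is $O(\sqrt d)$-Lipschitz in the other Gaussian variables.

Integration by parts gives $|\partial_{\zeta_j}f|\le6\cdot4^{-j}d^{3/4}$, so a maximizer has $|\zeta_j-2|\le0.3$. Varying only $\zeta_j$, maximality yields
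$$
0\le f(\zeta_j+u)+f(\zeta_j-u)-2f(\zeta_j)\le20\cdot4^{-j}d^{3/4}u^2,\qquad0<u\le\tfrac12 .
$$
Letting $u\to0$ gives $\mathbb E\langle(g_j-\langle g_j\rangle)^2\rangle\le20$. The log-partition function is convex in $\zeta_j$, so its derivative lies between its difference quotients. Hence
$$
2^{-j}d^{3/8}\,\mathbb E\big|\langle g_j\rangle-\mathbb E\langle g_j\rangle\big|\le C\big(d^{3/4}u+\sqrt d/u\big).
$$
With $u=d^{-1/8}$ we obtain $\mathbb E\langle|g_j-\mathbb E\langle g_j\rangle|\rangle=o(d^{3/8})$. Integrating by parts in $\mathbb E\langle Fg_j(s^1)\rangle-\mathbb E\langle F\rangle\mathbb E\langle g_j\rangle$ now gives the identities for the marginal law of $s$.

*The maximizers have $t=0$ for large $d$.* Suppose that $t>0$ along a subsequence, and extract a path $q$ by Fact A.2. Optimality of $y_l$ in the direction $\lambda\lambda^\top$ and (B.1) give
$$
\lambda^\top\hat Q_l\lambda\le\mathbb E\big\langle\lambda^\top O_{12}\lambda\ \mathbf 1_{\tau^1\wedge\tau^2\ge l}\big\rangle .
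$$
The event on the right has probability $1-m_l$, and $\lambda^\top q\lambda$ is the limiting quantile function of $\lambda^\top O_{12}\lambda$. It follows that $\int_{m_l}^1Q\preceq\int_{m_l}^1q$. Between consecutive $m_l$, the map $m\mapsto\int_m^1Q$ is affine and $m\mapsto\int_m^1q$ is concave. The inequality therefore holds for all $m$.

Let $Q^n$ be obtained by averaging $q$ over increasingly fine partitions that refine $(m_l)$. Then $\int_m^1Q\preceq\int_m^1Q^n$ for all $m$. Lemmas B.1 and B.2 give $\lim\partial_tf\le\Phi_Q(\psi)$. But maximality at $t>0$ requires $\partial_tf\ge\Phi_Q(\psi)+\varepsilon$, a contradiction.

By Lemma B.3, we conclude that $\max\Psi\le d\,\mathcal E_0(Q)+o(d)$. Evaluate $\Psi$ at $t=\alpha d$, $y=0$, $\zeta\equiv2$, and let $\varepsilon\to0$. ∎

**Proposition B.5.** *There is a constant $C$, depending only on $r$ and $\alpha$, such that for every $\eta>0$,*
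$$
\liminf_dF_d(\psi)\ge\inf_Q\big\{\alpha\Phi_Q(\psi)+\mathcal E_\eta(Q)\big\}-C\eta\,(1+\|\nabla\psi\|_\infty^2).
$$

*Proof.* Let $f_d(t)=\mathbb E\log\int e^{H_t+g^\zeta}d\nu_d$. Take $t=\alpha(d-1)$, and let $\langle\cdot\rangle$ be the corresponding Gibbs average on $V_d$. With an independent copy $H'$,
$$
f_d(\alpha d)-f_d(t)=\mathbb E\log\langle e^{H'_\alpha}\rangle. \tag{B.2}
$$

We next remove one dimension. Write the last row of $s\sim\nu_d$ as $a^\top/\sqrt d$. The other rows form the matrix $s'A$, where $A=(I-aa^\top/d)^{1/2}$ and $s'\sim\nu_{d-1}$ is independent of $a$. Let $Z(a)$ be the integral of $e^{H_t+g^\zeta}$ over $s'$ at fixed $a$.

On this slice, an overlap $O'$ of $V_{d-1}$ becomes $AO'A+aa^\top/d$. This differs from $O'$ by $O(|a|^2/d)$, and equals $I$ when $O'=I$. Apply Gaussian interpolation to the fields $s^\top w_i$ and $g^\zeta$. The terms containing $\nabla^2\psi$ vanish because the self-overlaps agree, and we get
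$$
|\mathbb E\log Z(a)-f_{d-1}(t)|\le C(1+\|\nabla\psi\|_\infty^2)|a|^2+o(1).
$$

Under $\nu_d$, the vector $a$ converges in law to $\mathcal N(0,I)$. So $\mathbb E_ae^{\chi_\eta(a)}\to(1+\eta)^{-r/2}$, and the law of $a$ tilted by $e^{\chi_\eta}$ has limiting second moment at most $r\eta$. We also have
$$
f_d(t)+\mathbb E\log\langle e^{\chi_\eta(a)}\rangle=\mathbb E\log\mathbb E_a\big[e^{\chi_\eta(a)}Z(a)\big].
$$
Jensen's inequality for the tilted law therefore yields
$$
f_d(t)-f_{d-1}(t)\ge-\mathbb E\log\langle e^{\chi_\eta(a)}\rangle-C\eta(1+\|\nabla\psi\|_\infty^2)-o(1), \tag{B.3}
$$
uniformly in $\zeta$.

The law of the Gibbs measure is rotation invariant. We may thus replace $a$ by $\sqrt d\,s^\top w/|w|$ for a fresh Gaussian vector $w$. Since $|w|/\sqrt d\to1$, the proof of Lemma B.1 applies to this term as well. Use Fact A.3 with
$$
A_d(\zeta)=\mathbb E\log\langle e^{H'_\alpha}\rangle-\mathbb E\log\langle e^{\chi_\eta(a)}\rangle .
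$$
By Lemma B.1 and (A.3), every subsequential limit of $A_d(\zeta^d)$ is a limit of values $\alpha\Phi_{Q^n}(\psi)+\mathcal E_\eta(Q^n)$. Hence $\liminf\mathbb E_\zeta A_d$ is at least the infimum in the statement. Add (B.2) and (B.3), average over $\zeta$, and sum over the dimensions. ∎

*End of the proof of Theorem 2.2.* Put $M_d=d^{-1}\mathbb E\max_sH_{\alpha d}(s)$. By bounded differences, it is enough to show that $M_d\to\alpha\mathcal P_\alpha(\psi)$. The expected Lipschitz constant of $H_{\alpha d}$ is $O(d)$, and a ball of radius $1/\beta$ in $V_d$ has measure at least $(c/\beta)^{rd}$. Thus, for $\beta\ge2$,
$$
0\le M_d-\beta^{-1}F_d(\beta\psi)\le C\beta^{-1}\log\beta .
$$

Given a scheme and a large $\beta$, define a step path $Q^\beta$ by
$$
m_l=\mu_l/\beta,\qquad Q_l^\beta=(I-\Delta/\beta)^{1/2}Q_l(I-\Delta/\beta)^{1/2}.
$$
Its last increment is $\Delta/\beta$. By Laplace's method, $\beta^{-1}\Phi_{Q^\beta}(\beta\psi)$ tends to the term $\mathbb EX_0$ of Definition 2.1. Also $2\beta^{-1}\mathcal E_0(Q^\beta)$ tends to the bracket in that definition. Proposition B.4 gives $\limsup M_d\le\alpha\mathcal P_\alpha(\psi)$.

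Conversely, given a step path $Q$, form the scheme with $p+1$ levels, the same matrices $Q_l$, exponents $\mu_l=\beta m_l$ and $\Delta=I/\beta$. Its terminal function is at most $\psi+\|\nabla\psi\|_\infty^2/(2\beta)$. With $\eta=\beta^{-2}$, its bracket equals $2\beta^{-1}(\mathcal E_\eta(Q)+r\log\beta)$. So, uniformly in $Q$,
$$
\alpha\mathcal P_\alpha(\psi)\le\beta^{-1}\big(\alpha\Phi_Q(\beta\psi)+\mathcal E_\eta(Q)\big)+C\beta^{-1}\log\beta .
$$
For $\beta\psi$ and this $\eta$, the error in Proposition B.5 is bounded. Letting $\beta\to\infty$ gives $\liminf M_d\ge\alpha\mathcal P_\alpha(\psi)$. ∎

### B.2. Proof of Theorem 3.2

By rescaling the input, we take $\gamma=1$ from now on. Call $x$ *feasible* if $|x|\in\mathcal R$, and call $(x,z)$ feasible if also $|z|=1$. Write $u_i=w_i^\top x+b_i$, $v_i=w_i^\top z$, $S=(\sigma')^2$, and
$$
L_T(x,z)=\frac1N\sum_iS(u_i)[v_i]_T^2,\qquad Y_T=\sup_{(x,z)\text{ feasible}}L_T(x,z),\qquad T\le\infty .
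$$
We work on the event $\|W\|\le C\sqrt d$. Constants $C$ depend only on $\sigma$, $R$, $\alpha$ and $p_b$.

**Lemma B.6 (Neurons at the kink).** *In cases (b) and (c), for every $\varepsilon>0$ there is $\delta>0$ such that the following holds w.h.p. Let $x$ be feasible and let $\epsilon\in\{\pm1\}^N$ satisfy $\epsilon_iu_i\ge-\delta$ for all $i$. Then some feasible $x'$ satisfies $\epsilon_i(w_i^\top x'+b_i)\ge\delta$ for all but $\varepsilon N$ indices.*

*Proof.* It suffices to allow $C\varepsilon d$ exceptions. We first record two uniform estimates.

For a small $\delta_1$, w.h.p. the set $J=\{i:|u_i|\le\delta_1\}$ has at most $(1+2\varepsilon)d$ elements for every feasible $x$. To see this, take a net of cardinality $(C_\varepsilon/\delta_1)^d$ such that moving to the net changes at most $\varepsilon d$ of the $u_i$ by more than $\delta_1$. The $u_i$ have uniformly bounded densities. At a net point, the probability that $(1+\varepsilon)d$ of them lie in $[-2\delta_1,2\delta_1]$ is at most $2^N(C\delta_1)^{(1+\varepsilon)d}$, and a union bound applies.

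Next, for a small $c$, w.h.p. every set of at most $(1-\varepsilon)d$ rows of $W$ has least singular value at least $c\sqrt d$. Indeed, the failure probability for one set is at most $(C_\varepsilon c)^{\varepsilon d}$, and there are at most $2^N$ sets.

Discard at most $3\varepsilon d+1$ indices of $J$, leaving a set $J'$ to which the second estimate applies. If $x\ne0$, write $x/|x|=x_\perp+\sum_{i\in J'}a_iw_i$, with $x_\perp$ orthogonal to these rows. Discard the $\lceil\varepsilon d\rceil$ indices with the largest $|a_i|$, or all of them if there are fewer, leaving $J''$. The squared distance from $x/|x|$ to the span of the remaining rows is at least $|x_\perp|^2+c^2\varepsilon d|a|^2$. This is bounded below, because $1\le|x_\perp|+C\sqrt d|a|$.

Consequently there is $h\perp x$ with $|h|\le C_\varepsilon$ and $w_i^\top h=\epsilon_i$ on $J''$. For $x=0$ the same holds with $J''=J'$.

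Let $x'$ be the feasible point nearest to $x+3\delta h$. Since $h\perp x$, the two points are within $C_\varepsilon\delta^2$. The desired inequality therefore fails for at most $C_\varepsilon\delta^2d$ indices in $J''$, and for at most $C_\varepsilon\delta^2d/\delta_1^2$ indices outside $J$. It remains to take $\delta$ small. ∎

For the ReLU, fix Lipschitz functions $S^\pm$ with
$$
0\le S^-\le\mathbf 1_{(0,\infty)}\le S\le S^+\le1,\qquad S^\pm=S\ \text{ outside }(-\delta,\delta).
$$
Let $L_T^\pm$ and $Y_T^\pm$ be the corresponding objectives and suprema. Given $T$ and $\varepsilon$, Lemma B.6 provides $\delta$ such that, w.h.p., every feasible $x$ admits a feasible $x'$ with
$$
L_T^+(x,z)\le L_T^-(x',z)+\varepsilon\qquad\text{for all }z. \tag{B.4}
$$
In case (a) we put $S^\pm=S$ and $x'=x$.

**Lemma B.7 (Large terms).** *For every $\varepsilon>0$ there is $T<\infty$ such that $Y_\infty\le\mathbb EY_T+\varepsilon$ w.h.p.*

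*Proof.* We have $\sum_iv_i^2\le CN$. Among $\lceil1/\varepsilon\rceil$ disjoint intervals $(T_0,T_1]$, one therefore satisfies $\sum_{T_0<|v_i|\le T_1}v_i^2\le C\varepsilon N$. It suffices to show that each $T_0$ admits $T_1>T_0$ and $T$ such that, w.h.p., every feasible pair satisfies
$$
L_{T_0}(x,z)+\frac1N\sum_{|v_i|>T_1}S(u_i)v_i^2\le\mathbb EY_T+C\varepsilon. \tag{B.5}
$$
Choose $S^-$ and $x'$ as in (B.4) at level $T_0$. Choose a small $\kappa<\varepsilon$ such that $L^-_{T_0}$, and each of its partial sums, changes by at most $\varepsilon$ when $x$ and $z$ move by $\kappa^{1/3}$. Put $S_1=\sup S$ and $S_2=\limsup_{|u|\to\infty}S(u)$.

*Step 1: the large terms fix at most two directions.* The set $J=\{i:|v_i|>T_1\}$ has at most $CN/T_1^2$ elements. In case (a), let $J_1=\{i\in J:|u_i|\le\kappa|v_i|\}$ and $J_2=J\setminus J_1$. For the ReLU, let $J_1=\emptyset$ and $J_2=J$. Indices $l$ with $J_l=\emptyset$ are omitted below.

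If $T_1$ is large, then $S(u_i)\le S_l+\varepsilon$ on $J_l$. Moreover, w.h.p. all sets $J$ of this size satisfy
$$
\|W_JW_J^\top/d-I\|\le\kappa,\qquad\sum_{i\in J}b_i^2\le\kappa^2d .
$$
The vectors $e_l'=(d\sum_{J_l}v_i^2)^{-1/2}\sum_{J_l}v_iw_i$ are then orthonormal up to $C\kappa$. They satisfy $(z^\top e_l')^2=d^{-1}\sum_{J_l}v_i^2$ and $|x^\top e_1'|\le C\kappa$.

Approximate them by an orthonormal family $(e_l)$ from a $\kappa$-net of such families in the row span of $W_J$. There are numbers $c_l,a_l\in\kappa\mathbb Z$, with $c_1=0$, $|c|\le R-\kappa$ and $|a|\le1-\kappa$, such that
$$
|x'^\top e_l-c_l|\le C\kappa,\qquad|z^\top e_l-a_l|\le C\kappa. \tag{B.6}
$$
The second term in (B.5) is at most $\alpha^{-1}\sum_lS_la_l^2+C\varepsilon$.

For a fixed orthonormal family, let $M(c,a)$ be the expected supremum of $L^-_{T_0}$ over feasible pairs satisfying (B.6). By rotation invariance it does not depend on the family. Condition on $W_J$ and replace the neurons in $J$ by fresh ones in $L^-_{T_0}$. This changes the objective by at most $CT_0^2/T_1^2$. By bounded differences, the new supremum exceeds $M(c,a)+\varepsilon$ with probability at most $\exp(-\varepsilon^2N/(CT_0^4))$.

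The logarithm of the number of choices of $J$, $(e_l)$ and $(c,a)$ is an arbitrarily small multiple of $N$ when $T_1$ is large. By a union bound, w.h.p. the left side of (B.5) is always at most
$$
\max_{c,a}\Big\{M(c,a)+\alpha^{-1}\sum_lS_la_l^2\Big\}+C\varepsilon, \tag{B.7}
$$
where the maximum runs over the finitely many $(c,a)$ for which (B.6) can be met.

*Step 2: bounded terms achieve the same value.* Fix such a pair $(c,a)$, and let $\vartheta$ be much smaller than both $\kappa^2$ and $\varepsilon/T_0^2$. For each $l$ we choose $u_l^*$ and $0<\delta_l\le\vartheta$ with
$$
S(u_l^*)\ge S_l-\varepsilon,\qquad|\sqrt{\delta_l}\,u_l^*-c_l|\le\sqrt\vartheta .
$$
If $c_l=0$, take $u_l^*$ nearly maximizing $S$, and then $\delta_l$ small. If $c_l\neq0$, then $l=2$. In this case take $|u_l^*|$ large and $\delta_l=(c_l/u_l^*)^2$. The signs can be matched because negating $(c_l,a_l)$ does not change $M$.

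Reserve disjoint sets $I_l$ of $\lfloor\delta_ld\rfloor$ neurons. Let $(e_l)$ be the orthonormalization of the vectors $(d|I_l|)^{-1/2}\sum_{I_l}w_i$, which changes them by $o(1)$. Maximize the sum of the other terms of $L^-_{T_0}$ under (B.6). This gives a pair $(x,z)$ whose value is at least $M(c,a)-C\varepsilon$ w.h.p.

The deviations of the reserved rows from their group means are independent of this pair. Hence, w.h.p., the two vectors
$$
(w_i^\top x+b_i-u_l^*)_{i\in I_l},\qquad(w_i^\top z-a_l/\sqrt{\delta_l})_{i\in I_l}
$$
have norm at most $C\kappa\sqrt d$. The reserved rows have singular values $(1+O(\sqrt\vartheta))\sqrt d$. We can therefore make all these vectors vanish by moving $x$ and $z$ by $C\kappa$ within the span of the reserved rows.

The components of the new $x$ and $z$ in that span have norms at most $|c|+C\sqrt\vartheta<R$ and $|a|+C\sqrt\vartheta<1$. Adjusting the orthogonal components by $C\sqrt\kappa$ restores feasibility without affecting the reserved neurons.

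The unreserved terms lose at most $\varepsilon$. For $T\ge\max(T_0,\max_l\delta_l^{-1/2})$, the reserved terms contribute at least $\alpha^{-1}\sum_lS_la_l^2-C\varepsilon$. Thus $\mathbb EY_T$ is at least the expression (B.7) minus $C\varepsilon$, once $T$ is large enough for all $(c,a)$. This proves (B.5). ∎

*End of the proof of Theorem 3.2.* Feasible pairs are exactly those of the form $x=s(\rho,0)^\top$, $z=s(\cos\omega,\sin\omega)^\top$, with $s\in V_d$ and $\rho\in\mathcal R$. For finite $T$, the objectives $L_T^\pm$ have a modulus of continuity independent of $d$. Theorem 2.2 and a finite net in $(\rho,\omega)$ show that $Y_T^\pm$ converge to the suprema of the corresponding Parisi functionals.

These two limits enclose $\sup_{\rho,\omega}\mathcal P_\alpha(\psi_{\rho,\omega,T})$, and by (B.4) they differ by at most $\varepsilon$. So $Y_T$ converges to this supremum. Finally,
$$
Y_T^-\le\mathrm{Lip}(\theta_N)^2\le Y_\infty .
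$$
For the ReLU, the first inequality holds because points off all the kinks are dense. Lemma B.7 now gives convergence in probability. Convergence in $L^2$ follows from $\mathrm{Lip}(\theta_N)\le\mathrm{Lip}(\sigma)\|W\|/\sqrt N$. ∎

### B.3. Proofs of Corollary 3.3 and of the examples

By [15, Theorem 2.5 and Example 3], $\mathrm{Lip}(\varphi_k)^2=\sup_{\rho,\omega}\mathbb E\,\psi_{\rho,\omega,\infty}(\xi,b)$ with $\xi\sim\mathcal N(0,I_2)$. The upper bound on $\Lambda(\alpha)$ follows from $\|W\|/\sqrt N\to1+\alpha^{-1/2}$.

*Lower bound.* Fix $(x,z)$ with $\ell^2=\mathbb E\,S(u_1)v_1^2>0$. Let $G=\operatorname{diag}(\sigma'(u_i))$ and $y=GWz/|GWz|$. The restriction of $W$ to $\{x,z\}^\perp$ is independent of $Gy$. Therefore, w.h.p.,
$$
N\,\mathrm{Lip}(\theta_N)^2\ge|W^\top Gy|^2\ge|GWz|^2+(1-o(1))\,d\,|Gy|^2 .
$$
Here $|GWz|^2/N\to\ell^2$. By the Cauchy–Schwarz inequality, $|Gy|^2\ge|GWz|^2/|Wz|^2\to\ell^2$. Taking the supremum over $\ell$ proves the bound.

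*Large $\alpha$.* The scheme with $p=0$ and $\Delta=cI$ gives
$$
\Lambda(\alpha)^2\le\sup_{\rho,\omega}\mathbb E\sup_h\Big\{\psi_{\rho,\omega,\infty}(\xi+h,b)-\frac{|h|^2}{2c}\Big\}+\frac1{c\alpha}.
$$
Since $0\le\psi_{\rho,\omega,\infty}\le C|\xi|^2$, only $|h|\le C\sqrt c\,|\xi|$ matters for small $c$. As $c\to0$, the first term tends to $\mathrm{Lip}(\varphi_k)^2$. This uses the uniform continuity of $S$ in case (a), and the bounded density of $u_1$ in cases (b) and (c).

If $\sigma'$ is Lipschitz, the increment of $\psi_{\rho,\omega,\infty}$ is at most $C(1+|\xi|^2)|h|$ on this range. The error is then $O(c)$, and we take $c=\alpha^{-1/2}$.

*The equivalence.* The quantity $N\,\mathrm{Lip}(\theta_N)^2$ is monotone and subadditive in the set of neurons. If $N/d\to\infty$, splitting the neurons into blocks of size $\lfloor\alpha d\rfloor$ gives $\limsup\mathbb E\,\mathrm{Lip}(\theta_N)^2\le\Lambda(\alpha)^2$ for every $\alpha$. The law of large numbers at fixed $(x,z)$ gives the matching lower bound in probability. If $N/d\not\to\infty$, some subsequence converges to a value $\Lambda(\alpha)>\mathrm{Lip}(\varphi_k)$. ∎

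*Example 1.* The upper bound is Corollary 3.3. At $x=0$, the matrix $G$ is independent of $W$ and $\mathbb EG^2=I$. Jensen's inequality gives $\mathbb E\|W^\top G^2W\|\ge\mathbb E\|W\|^2$, which is the lower bound. ∎

*Example 2.* By Wendel's theorem [19], $n$ Gaussian vectors in $\mathbb R^d$ lie in a common open half-space with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)\le d-1)$.

If $\alpha\le2$, then w.h.p. some input activates the first $n=\min(N,\lfloor(2-\varepsilon)d\rfloor)$ neurons. Thus $\sqrt N\,\mathrm{Lip}(\theta_N)\ge(1-o(1))(\sqrt n+\sqrt d)$, and we let $\varepsilon\to0$.

If $\alpha>2$, Wendel's probability is exponentially small for $n\ge(1-c)N$ and small $c$. By a union bound over subsets, w.h.p. every input leaves at least $cN$ neurons inactive. Then $\sqrt N\,\mathrm{Lip}(\theta_N)\le\sup_y|W^\top y|$, where $y$ ranges over unit vectors with at least $cN$ zero entries. This set has Gaussian width at most $(1-c')\sqrt N$ for some $c'>0$. The Sudakov–Fernique inequality and Gaussian concentration give $\Lambda(\alpha)\le1-c'+\alpha^{-1/2}$. ∎

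### B.4. Proof of Theorem 4.1

The quantity $\mathrm{Lip}(h_N)/\sqrt N$ is the supremum of $N^{-1}\sum_ia_i\sigma'(u_i)v_i$ over unit vectors $z$ and points $x\in\mathcal X$ off the kinks. Clipping affects only the set $J$ of indices with $|a_i|>T$ or $|v_i|>T$. W.h.p. this set has at most $CN/T^2$ elements, uniformly in $z$. By the Cauchy–Schwarz inequality, clipping changes the objective by at most $C(N^{-1}\sum_Ja_i^2)^{1/2}$. Since $\mathbb Ea_1^2<\infty$, this is uniformly small for large $T$.

In case (a), apply Theorem 2.2 with a finite net in $(\rho,\omega)$. For the ReLU, $\sigma'=S$. We bound each term from above and below by replacing $S$ with $S^+$ or $S^-$, according to the sign of $a_iv_i$. Both bounds satisfy the assumptions of Theorem 2.2.

To compare their suprema, apply Lemma B.6 with $\epsilon_i=\operatorname{sign}(u_i)$ if $|u_i|>\delta$, and with $\epsilon_i$ equal to the sign of $a_iv_i$ otherwise. Outside $\varepsilon N$ indices, the lower term at $x'$ is at least the upper term at $x$. The two suprema thus differ by at most $2\varepsilon T^2$. Let $\varepsilon\to0$, and then $T\to\infty$. ∎
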